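# Distributed Projection-free Dynamics with Nonsmooth Costs: Counterexamples on Every Balanced Network and an Order-Optimal Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far smoothness can be relaxed in the distributed Frank-Wolfe dynamics of Chen, Yi, Hong and Chen. With subgradients in place of gradients, a single agent still minimizes every finite convex function over a compact convex set. We show that this property is lost on every strongly connected weight-balanced digraph with $N\ge2$ agents. For each such digraph, we construct convex piecewise linear costs on a polytope in $\mathbb R^{4N+1}$ with the following property: for every sufficiently small and slowly varying gain, all solutions from an open set of initial states converge to a non-optimal point. In the other direction, differentiable convex costs suffice for convergence in value, without any Lipschitz condition on the gradients. For slowly varying gains, we also prove that the worst-case limiting error is of order $\ell JD$. Here $J$ is the largest jump of a local gradient, $D$ is the diameter of the feasible set, and the worst case is over digraphs that decompose into cycles of length at most $\ell$.

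## I. Introduction

The Frank-Wolfe (FW) method [1] handles a constraint set through linear subproblems, which makes it attractive for multi-agent optimization when projections are costly. Chen, Yi, Hong and Chen [2] combined its continuous-time version with consensus and gradient tracking. They proved convergence over weight-balanced digraphs for convex costs with Lipschitz gradients. The discrete-time distributed FW methods in [3], [4] also assume smooth costs. By contrast, the projection-based dynamics in [5], one of the benchmarks of [2], admit nonsmooth costs. This raises the question of whether smoothness is the price of removing the projection.

For the centralized discrete-time method, the answer is known. A continuous gradient suffices [6], while an example of Nesterov [7] shows that subgradients do not. Nonsmooth variants therefore change the subproblem or smooth the objective [8], [9].

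However, Nesterov's example does not apply in continuous time. The usual estimate for the FW flow [10], [11] needs only a chain rule, and it holds for every convex function, much as for best-response dynamics [12]. Gradient tracking also tolerates nonsmooth costs when it is combined with diminishing subgradient steps [13]. Each ingredient of the dynamics in [2] can thus work without smoothness, and one might expect the same of their combination. We show that the combination fails.

### Contributions

1. We construct a counterexample on every strongly connected weight-balanced digraph with at least two agents (Theorem 2). The problem is a linear program, and the failure holds from an open set of initial states, however subgradients are selected and ties are broken. It covers all sufficiently small and slowly varying gains, including $c(t+t_0)^{-p}$ with $0<p\le1$ and large $t_0$.
2. We extend the convergence in value proved in [2] to all differentiable convex costs. For general convex costs and slowly varying gains, we bound the limiting error by $(1+1/\sin(\pi/\ell))JD$ (Theorem 1). On undirected graphs this is $2JD$, regardless of size and spectral gap.
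3. We show that this bound has the optimal order in the worst case (Theorem 3 and Corollary 1). On a directed ring, the network amplifies a gradient jump by a factor proportional to $N$.

We are not aware of earlier results on these dynamics for nondifferentiable costs. The tools have precedents. Rotating trajectories serve as counterexamples for the heavy-ball method in [14], and an attracting cycle of a centralized constant-step FW variant appears in [15]. Our reduction uses the equivalent controls of sliding-mode theory [16]. The link between cycle lengths and spectral sectors is classical [17].

### Paper Organization

Section II states the problem and the dynamics. Section III proves the upper bounds and the counterexample on every network. Section IV treats directed rings, and Section V discusses what remains open. The lemmas are proved in the Appendix.

### Notations

We write $\mathrm i$ for the imaginary unit, $^*$ for the conjugate transpose, and $\operatorname{sgn}q=q/|q|$ for $q\ne0$. The space $\mathbb C^m$ is identified with $\mathbb R^{2m}$, with $\langle p,q\rangle=\operatorname{Re}p^*q$, Euclidean norm $|\cdot|$ and real $\ell_1$-norm $\|\cdot\|_1$. The operator norm is $\|\cdot\|$. For a stack $p=(p_1,\dots,p_N)$, the mean is $\bar p$, and $p_\perp=(p_k-\bar p)_k$. Matrices of size $N\times N$ act on the agent index.

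## II. Projection-free Dynamics with Subgradients

### A. Problem Formulation

The agents $k=1,\dots,N$ solve
$$\min_{x\in\Omega}F(x),\qquad F=\frac1N\sum_{k=1}^Nf_k. \tag{1}$$
They communicate over a digraph with weights $a_{kj}\ge0$ and $a_{kk}=0$. Its degrees are $d_k=\sum_ja_{kj}$, and its Laplacian is $L=\operatorname{diag}(d_k)-[a_{kj}]$.

**Assumption 1.**

- The set $\Omega\subset\mathbb R^n$ is nonempty, compact and convex.
- Each $f_k:\mathbb R^n\to\mathbb R$ is convex.
- The digraph is strongly connected, and $\sum_ja_{jk}=d_k$ for all $k$.

For $N\ge2$, there is then $\lambda_2>0$ such that $\dot p=-Lp+q$ implies
$$|p_\perp(t)|\le e^{-\lambda_2t}|p_\perp(0)|+\int_0^te^{-\lambda_2(t-s)}|q(s)|\,ds. \tag{2}$$

Define
$$D=\operatorname{diam}\Omega,\qquad J=\max_k\sup_{x\in\Omega}\operatorname{diam}\partial f_k(x).$$
Thus $J=0$ exactly when all costs are differentiable at every point of $\Omega$.

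Balanced weights form a circulation, so $L$ is a nonnegative combination of Laplacians of simple directed cycles. For $N\ge2$, the *cycle length* of the digraph is the least $\ell$ for which cycles of length at most $\ell$ suffice. It is $2$ for undirected graphs and $N$ for the directed ring.

### B. The Dynamics

The following is Algorithm 1 of [2], with subgradients allowed.

**Algorithm 1.** Starting from $x_k(0)\in\Omega$ and $y_k(0)=0$,
$$\begin{aligned}
\dot x_k&=-(Lx)_k+\beta(t)(v_k-x_k),& v_k&\in\arg\min_{v\in\Omega}\langle z_k,v\rangle,\\
\dot y_k&=-(Lz)_k,& z_k&=y_k+g_k,\quad g_k\in\partial f_k(x_k).
\end{aligned}$$

A *solution* is a locally absolutely continuous pair $(x,y)$ that satisfies these relations almost everywhere, with measurable $g$ and $v$. Its error is $V(t)=F(\bar x(t))-\min_\Omega F$.

We use three classes of gains. A continuous $\beta:[0,\infty)\to(0,\infty)$ is

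- *admissible* if $\beta\to0$ and $\int_0^\infty\beta=\infty$, as in [2];
- *slowly varying* if it is admissible and $C^1$, with $\dot\beta/\beta\to0$;
- *$\varepsilon$-slow* if it is slowly varying, with $\beta\le\varepsilon$ and $|\dot\beta|\le\varepsilon\beta$ for all $t\ge0$.

For any $\varepsilon>0$, a slowly varying gain becomes $\varepsilon$-slow after a large enough shift of time.

We repeatedly use a standard chain rule. If $f$ is finite and convex and $p$ is absolutely continuous, then for almost every $t$,
$$\tfrac{d}{dt}f(p(t))=\langle g,\dot p(t)\rangle\quad\text{for all }g\in\partial f(p(t)). \tag{3}$$
Indeed, $s\mapsto f(p(s))-\langle g,p(s)\rangle$ is minimal at $s=t$.

**Lemma 1.** *Under Assumption 1, for every admissible gain and initial state, Algorithm 1 has a solution on $[0,\infty)$. Along every solution, $x_k\in\Omega$, $\bar y=0$, $y$ is bounded, $x_\perp\to0$ and $\dot x\to0$.*

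In particular, consensus survives without smoothness. The issue is where the agents agree.

## III. Convergence Analysis

### A. Upper Bounds

**Theorem 1.** *Under Assumption 1, every solution with an admissible gain satisfies the following.*

*i) If $N=1$, then $V(t)\le V(0)\exp(-\int_0^t\beta)$.*

*ii) If $J=0$, then $z_k-\nabla F(\bar x)\to0$ for all $k$, and $V(t)\to0$.*

*iii) If $N\ge2$, the gain is slowly varying, and the cycle length is at most $\ell$, then*
$$\limsup_{t\to\infty}V(t)\le\Big(1+\frac1{\sin(\pi/\ell)}\Big)JD .$$

Part i) is the usual estimate for the FW flow, included for comparison.

**Proof.** Let $x_{\rm opt}$ solve (1), and take $\gamma\in\partial F(\bar x)$. We have $\dot{\bar x}=\beta(\bar v-\bar x)$ and $\langle z_k,v_k-x_{\rm opt}\rangle\le0$. Hence (3) and convexity give
$$\begin{aligned}
\dot V&=\beta\langle\gamma,x_{\rm opt}-\bar x\rangle+\frac\beta N\sum_k\langle\gamma,v_k-x_{\rm opt}\rangle\\
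&\le\beta\Big(-V+\frac DN\sum_k|z_k-\gamma|\Big).
\end{aligned}\tag{4}$$

i) Here $y=0$, so we may take $\gamma=z_1$ in (4).

ii) Suppose $N\ge2$, since otherwise i) applies. We first derive two estimates that hold for any $J$.

The graph of $\partial f_k$ over $\Omega$ is compact. Therefore subgradients at two points of $\Omega$ differ by at most $J+o(1)$, uniformly as the distance between the points tends to zero. By Lemma 1, $\bar z=\bar g$ and $|\bar g-\gamma|\le J+o(1)$. Thus
$$\dot V\le\beta\big(-V+JD+D|z_\perp|/\sqrt N+o(1)\big). \tag{5}$$

Fix $T>0$. On $[t,t+T]$, write $g(s)=g^t+\tilde g(s)$, where $g_k^t\in\partial f_k(x_k(t))$ is constant. Since $\dot x\to0$, we have $|\tilde g(s)|\le\sqrt N(J+o(1))$ as $t\to\infty$. Solving the tracking equation gives
$$z(s)=e^{-L(s-t)}(y(t)+g^t)+\tilde g(s)-\int_t^sLe^{-L(s-s')}\tilde g(s')\,ds'. \tag{6}$$
The disagreement part of the first term is at most $Ce^{-\lambda_2(s-t)}$, with $C$ independent of $t$ and $T$.

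If $J=0$, then (6) yields $\limsup|z_\perp|\le Ce^{-\lambda_2T}$ for every $T$. So $z_\perp\to0$, which proves tracking. Now (5) and $\int\beta=\infty$ imply $V\to0$.

iii) The Laplacian of a directed $m$-cycle is normal, with nonzero eigenvalues $1-e^{2\pi\mathrm ij/m}$. For $m\le\ell$, they lie in the convex cone $\{|\arg s|\le\pi/2-\pi/\ell\}$. Hence $p^*Lp$ lies in this cone for every complex vector $p$. For real $\omega$ and $|p|=1$, it follows that
$$|(\mathrm i\omega I+L)p|\ge|\mathrm i\omega+p^*Lp|\ge|\omega|/\chi,\qquad \chi=1/\sin(\pi/\ell).$$

On the disagreement space, the last two terms of (6) form the response to $\tilde g$ of the stable filter $s(sI+L)^{-1}$. Its $L^2$ gain is therefore at most $\chi$. Plancherel's theorem and the Cauchy-Schwarz inequality give
$$\frac1T\int_t^{t+T}\frac{|z_\perp|}{\sqrt N}\le\chi J+\frac{C'}{T}+o(1),$$
with $C'$ independent of $T$.

On this interval, $\beta(s)=\beta(t)(1+o(1))$ and $V(s)=V(t)+o(1)$. Integrating (5), we obtain
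$$V(t+T)\le V(t)+T\beta(t)\big(-V(t)+(1+\chi)JD+C'D/T+o(1)\big).$$
Since $\sum_j\beta(jT)=\infty$, it follows that $\limsup V\le(1+\chi)JD+C'D/T$. Let $T\to\infty$. $\square$

### B. Failure on Every Network

**Theorem 2.** *Consider any strongly connected weight-balanced digraph with $N\ge2$. There exist a polytope $\Omega\subset\mathbb R^{4N+1}$, convex piecewise linear costs $f_1,\dots,f_N$, a point $x^\circ\in\Omega$ with $F(x^\circ)>\min_\Omega F$, and $\varepsilon>0$ with the following property. For every $\varepsilon$-slow gain, there is a nonempty open set of initial states in $(\operatorname{int}\Omega)^N$ from which every solution satisfies*
$$\lim_{t\to\infty}x_k(t)=x^\circ,\qquad k=1,\dots,N.$$

Faster communication does not help. Multiplying all weights by $\mu>0$ amounts to a change of time, so the same instance fails for all $\mu\varepsilon$-slow gains, with the same limit. Consequently, any given slowly varying gain fails on this instance once the links are strong enough.

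The mechanism is as follows. The agents disagree by $O(\beta)$, but near a kink this is enough to change their subgradients by a fixed amount. After division by $\beta$, their motion obeys a nearly autonomous system. We make this system oscillate, so that the tracking error never decays and keeps steering the linear subproblems away from the optimum.

The oscillators have the form
$$\dot\alpha=-P\alpha-b\operatorname{sgn}(b^*\zeta),\qquad\dot\eta=-Q\zeta,\qquad\zeta=\eta+c\operatorname{sgn}(c^*\alpha). \tag{7}$$
Here $\alpha,\eta,b,c\in\mathbb C^m$, and all eigenvalues of $P$ and $Q$ have positive real parts. Put
$$H_1(s)=c^*(sI+P)^{-1}b,\qquad H_2(s)=s\,b^*(sI+Q)^{-1}c .$$
Suppose that $H_1(\mathrm i\nu)H_2(\mathrm i\nu)$ is real and negative for some real $\nu$. Define
$$\alpha^0=(\mathrm i\nu I+P)^{-1}b,\qquad\zeta^0=\mathrm i\nu(\mathrm i\nu I+Q)^{-1}c\operatorname{sgn}H_1(\mathrm i\nu),$$
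and $\eta^0=\zeta^0-c\operatorname{sgn}H_1(\mathrm i\nu)$. Then $b^*\zeta^0<0$, and $e^{\mathrm i\nu t}(\alpha^0,\eta^0)$ solves (7). Denote its orbit by $\Gamma$, and set
$$\hat H_j(s)=\frac12\left[\frac{H_j(\mathrm i\nu+s)}{H_j(\mathrm i\nu)}+\Big(\frac{H_j(\mathrm i\nu+s^*)}{H_j(\mathrm i\nu)}\Big)^{*}\right],\qquad j=1,2.$$

**Lemma 2.** *In this setting, suppose that the only zero of $1-\hat H_1\hat H_2$ in $\operatorname{Re}s\ge0$ is a simple zero at $0$. Then for every $\rho>0$ there is $\rho'>0$ with the following property. Any absolutely continuous curve that starts within $\rho'$ of $\Gamma$, and satisfies (7) up to errors of norm at most $\rho'$ in its derivative, stays within $\rho$ of $\Gamma$.*

**Lemma 3.** *Let $b=(1,1)^{\rm T}$. There are $\sigma>0$ and $c\in\mathbb C^2$ such that the hypotheses of Lemma 2 hold with*
$$P=\Lambda:=\operatorname{diag}(\sigma-\mathrm i,\sigma+\mathrm i),\qquad Q=\Lambda^*,\qquad\nu=1.$$
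*Moreover, there are $r>0$, a compact convex set $K^0\subset\mathbb C^2$, and a compact neighborhood $Z$ of the circle $\{e^{\mathrm i\varphi}\zeta^0\}$ such that:*

*a) $K^0$ contains the closed balls of radius $2r$ around $0$ and around every point $e^{\mathrm i\varphi}(\mathrm iI-\theta\Lambda)\alpha^0$, with $\varphi\in\mathbb R$ and $\theta\in[0,1]$;*

*b) for $\zeta\in Z$, we have $b^*\zeta\ne0$, and the unique minimizer of $\langle\zeta,\cdot\rangle$ over $K^0$ is $-b\operatorname{sgn}(b^*\zeta)$.*

**Proof of Theorem 2.** We use the data of Lemma 3 and two small constants $\rho,\delta\in(0,1)$, chosen in this order. Constants in $O(\cdot)$ depend only on these data and on the digraph. We take $\varepsilon=\delta^2$.

*i) The instance.* Put $W_l=I-\delta\Lambda/d_l$. Since $\sigma>0$, we have $\|W_l\|<1$ for small $\delta$.

Choose a polytope $K\supset K^0$ within Hausdorff distance $1$ of $K^0$. By compactness and Lemma 3b), we can take it so close that, for all $\zeta\in Z$, every minimizer of $\langle\zeta,\cdot\rangle$ over $K$ is within $\delta$ of $-b\operatorname{sgn}(b^*\zeta)$.

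Next, let
$$h(\alpha)=\max_{0\le j<m}\langle e^{2\pi\mathrm ij/m}c,\alpha\rangle,$$
with $m$ even, so that $h\ge0$. Take $m$ so large that every subgradient of $h$ is within $\delta$ of $c\operatorname{sgn}(c^*\alpha)$ whenever $c^*\alpha\ne0$.

Define a linear map on $(\mathbb C^2)^N$ by
$$(\mathcal Mq)_k=d_kq_k-\sum_la_{kl}W_l^*q_l .$$
It is invertible: if $q\ne0$ and $|q_k|$ is maximal, then $(\mathcal Mq)_k\ne0$. Set
$$p_{kl}=L_{kl}\big(\mathcal M^{-1}(\eta^0,\dots,\eta^0)\big)_l .$$
Then $\sum_kp_{kl}=0$. Let $B$ bound all $|L_{kl}(\mathcal M^{-1}q)_l|$ for $\max_k|q_k|\le2|\eta^0|+2$, and put
$$Y=2B+2,\qquad M=\frac{4NY\operatorname{diam}K}{r},\qquad\kappa=\frac{r|\zeta^0|}{2N}.$$

The variable is $(w_1,\dots,w_N,u)\in(\mathbb C^2)^N\times\mathbb R$, and the instance is
$$\Omega=\{(w,u):0\le u\le1,\ w_l\in uK\text{ for all }l\},$$
$$f_k(w,u)=\kappa u+h(w_k)+M\sum_{l\ne k}\|w_l-W_lw_k\|_1+\sum_l\langle p_{kl},w_l\rangle .$$
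The terms with $p_{kl}$ cancel in $F$. Hence $F\ge\kappa u$, the minimum is $F(0,0)=0$, and $x^\circ=(0,1)$ has $F(x^\circ)=\kappa$.

*ii) Rescaled variables.* Write $x_k=(w_{k1},\dots,w_{kN},u_k)$. Let $v_{kl}$ and $z_{kl}$ be the $l$th blocks of $v_k$ and $z_k$. Let $y_{kl}$ be the $l$th block of $y_k$ plus $p_{kl}$, so that $y_{kl}(0)=p_{kl}$. The $u$-component of every $z_k$ is identically $\kappa$.

Set $\tau=\delta t$ and $\xi_{kl}=\delta w_{kl}/\beta$. With a prime for $d/d\tau$,
$$\xi_{kl}'=-\frac1\delta\sum_jL_{kj}\xi_{jl}-\psi\xi_{kl}+v_{kl},\qquad y_{kl}'=-\frac1\delta\sum_jL_{kj}z_{jl}, \tag{8}$$
where $\psi=(\beta+\dot\beta/\beta)/\delta$ satisfies $|\psi|\le2\delta$. Define
$$\alpha_k=\xi_{kk},\qquad e_{kl}=\xi_{kl}-W_l\alpha_k\ \ (l\ne k),\qquad\eta_k=y_{kk}+\sum_{l\ne k}W_l^*y_{kl}.$$
Our choice of $p_{kl}$ gives $\eta_k(0)=\eta^0$.

The nonlinear terms of $f_k$ are positively homogeneous. So there are $\gamma_k\in\partial h(\alpha_k)$ and $\mu_{kl}\in M\,\partial\|\cdot\|_1(e_{kl})$ with
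$$z_{kl}=y_{kl}+\mu_{kl}\ \ (l\ne k),\qquad z_{kk}=y_{kk}+\gamma_k-\sum_{l\ne k}W_l^*\mu_{kl}.$$
Consequently,
$$\zeta_k:=\eta_k+\gamma_k=z_{kk}+\sum_{l\ne k}W_l^*z_{kl}. \tag{9}$$
For any blocks $\Delta_1,\dots,\Delta_N$, this gives
$$\sum_l\langle z_{kl},\Delta_l\rangle=\langle\zeta_k,\Delta_k\rangle+\sum_{l\ne k}\langle z_{kl},\Delta_l-W_l\Delta_k\rangle. \tag{10}$$

We shall show that solutions remain in the following region:

- (R1) all $(\alpha_k,\eta_k)$ are within $\rho$ of a common point $e^{\mathrm i\varphi}(\alpha^0,\eta^0)$ of $\Gamma$;
- (R2) $|e_{kl}|\le\delta^2$ for all $l\ne k$;
- (R3) $|y_{kl}|\le Y$ for all $k,l$.

Steps iii) to v) concern almost every time before the first exit from it.

*iii) The linear subproblems.* By (R1), $\zeta_k=e^{\mathrm i\varphi}\zeta^0+O(\rho+\delta)$. Thus $\zeta_k\in Z$ and $|\zeta_k|\ge|\zeta^0|/2$ for small $\rho,\delta$. By (9), some block satisfies $|z_{kl}|\ge|\zeta^0|/(2N)$. Lemma 3a) then gives
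$$\kappa+\sum_l\min_{v\in K}\langle z_{kl},v\rangle\le\kappa-r|\zeta^0|/N<0 .$$
Hence *the $u$-component of $v_k$ equals $1$*, and each $v_{kl}$ minimizes $\langle z_{kl},\cdot\rangle$ over $K$.

Put $\tilde\alpha_k=d_k^{-1}\sum_ja_{kj}\alpha_j$ and $\theta_{kl}=a_{kl}/d_l$. Weight balance gives $\sum_k\theta_{kl}=1$, so $\theta_{kl}\in[0,1]$. When all $e_{kl}$ vanish, direct substitution yields
$$\begin{aligned}
\sum_jL_{kj}\xi_{jk}&=(L\alpha)_k+\delta\Lambda\tilde\alpha_k,\\
\sum_jL_{kj}\xi_{jl}&=W_l(L\alpha)_k-\delta\theta_{kl}\Lambda\alpha_l\qquad(l\ne k).
\end{aligned}\tag{11}$$
Under (R2), these identities hold up to $O(\delta^2)$. So (8) gives
$$e_{kl}'=v_{kl}-W_lv_{kk}+n_{kl},\qquad n_{kl}=W_l\Lambda\tilde\alpha_k+\theta_{kl}\Lambda\alpha_l+O(\delta).$$

Let $\hat v_{kk}$ minimize $\langle\zeta_k,\cdot\rangle$ over $K$, and set $\hat v_{kl}=W_l\hat v_{kk}-n_{kl}$ for $l\ne k$. Then
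$$e_{kl}'=(v_{kl}-\hat v_{kl})-W_l(v_{kk}-\hat v_{kk}). \tag{12}$$
We have $\hat v_{kk}=e^{\mathrm i\varphi}b+O(\rho+\delta)$ and $b-\Lambda\alpha^0=\mathrm i\alpha^0$. Therefore
$$\hat v_{kl}=e^{\mathrm i\varphi}(\mathrm iI-\theta_{kl}\Lambda)\alpha^0+O(\rho+\delta).$$
Fix $\rho$ small enough for the preceding estimates. By Lemma 3a), for all small $\delta$, *the closed ball of radius $r$ around $\hat v_{kl}$ lies in $K$ for every $l\ne k$*.

*iv) Reaching the kinks.* Let $E_k=\sum_{l\ne k}\|e_{kl}\|_1$. By (3),
$$ME_k'=\sum_{l\ne k}\langle\mu_{kl},e_{kl}'\rangle.$$
Compare the blocks of $v_k$ with the feasible blocks $\hat v_{kk}$ and $\hat v_{kl}-r\mu_{kl}/|\mu_{kl}|$, omitting the shift when $\mu_{kl}=0$. Let $\Delta_l$ be the differences.

In (10), the left side is nonpositive by optimality of $v_k$, and $\langle\zeta_k,\Delta_k\rangle\ge0$. Also $|\Delta_l-W_l\Delta_k|\le2\operatorname{diam}K$. Using (12) and (R3), we get
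$$ME_k'+r\sum_{l\ne k}|\mu_{kl}|\le2NY\operatorname{diam}K=rM/2 .$$
If $E_k>0$, then some $|\mu_{kl}|\ge M$, and hence $E_k'\le-r/2$. So all $e_{kl}$ vanish from a time $\tau_1\le2\max_kE_k(0)/r$ onward.

*v) Motion along the kinks.* After $\tau_1$, we have $e_{kl}'=0$. Taking $\Delta_l=v_{kl}-\hat v_{kl}$ in (10) and using (12) gives
$$0\ge\sum_l\langle z_{kl},\Delta_l\rangle=\langle\zeta_k,\Delta_k\rangle\ge0 .$$
Thus $v_{kk}$ minimizes $\langle\zeta_k,\cdot\rangle$ over $K$, and each $\hat v_{kl}$ minimizes $\langle z_{kl},\cdot\rangle$ over $K$. For $l\ne k$, the point $\hat v_{kl}$ is interior to $K$, so $z_{kl}=0$. By (9), $z_{kk}=\zeta_k$.

Equations (8) and (11) now give $y_{kl}'=-L_{kl}\zeta_l/\delta$ and
$$\begin{aligned}
\alpha_k'&=-\delta^{-1}(L\alpha)_k-\Lambda\tilde\alpha_k-b\operatorname{sgn}(b^*\zeta_k)+O(\delta),\\
\eta_k'&=-\delta^{-1}(L\zeta)_k-\Lambda^*\sum_l\theta_{kl}\zeta_l,\\
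\zeta_k&=\eta_k+c\operatorname{sgn}(c^*\alpha_k)+O(\delta).
\end{aligned}\tag{13}$$

*vi) Invariance.* Consider the initial state
$$\xi_{kk}=\alpha^0,\qquad\xi_{kl}=W_l\alpha^0\ \ (l\ne k),\qquad u_k=1/2 .$$
Here $w_{kl}=\beta(0)\xi_{kl}/\delta=O(\delta)$, so this state is interior to $\Omega^N$ for small $\delta$. It has $E_k=0$ and satisfies (R1)–(R3) strictly.

Once the instance is fixed, $(\xi,y)$ moves with bounded speed in the region. By step iv), $\tau_1$ is arbitrarily small on a sufficiently small open neighborhood of this initial state. We choose the neighborhood so that no exit occurs up to $\tau_1$, and so that
$$|(\alpha_k,\eta_k)(\tau_1)-(\alpha^0,\eta^0)|\le\delta,\qquad|y_{kl}(\tau_1)-p_{kl}|\le1 .$$
From then on, (R2) holds with $e_{kl}=0$.

For (R1), the first equation of (13) has the form $\alpha'=-\delta^{-1}L\alpha+O(1)$. So (2) gives $\alpha_\perp=O(\delta)$. The third equation then gives $(\zeta-\eta)_\perp=O(\delta)$. Hence $\eta'=-\delta^{-1}L\eta+O(1)$, and $\eta_\perp=O(\delta)$ as well.

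Averaging (13) over $k$, we find that $(\bar\alpha,\bar\eta)$ satisfies (7) up to $O(\delta)$. Apply Lemma 2 with radius $\rho/2$. For small $\delta$, it shows that (R1) continues to hold strictly.

For (R3), put $q_l(\tau)=-\delta^{-1}\int_{\tau_1}^\tau\zeta_l$. Step v) gives
$$y_{kl}(\tau)-y_{kl}(\tau_1)=L_{kl}q_l(\tau),\qquad\mathcal Mq(\tau)=\eta(\tau)-\eta(\tau_1).$$
By (R1) and the definition of $B$, we obtain $|y_{kl}|\le2B+1<Y$.

No exit is therefore possible. Since $\xi$ is bounded, $w_{kl}=\beta\xi_{kl}/\delta\to0$. By step iii),
$$\dot u_k=-(Lu)_k+\beta(1-u_k),$$
so $0\le1-u_k(t)\le\exp(-\int_0^t\beta)\to0$. Thus $x_k(t)\to x^\circ$ for every $k$. $\square$

## IV. Examples on Directed Rings

On a directed ring, there is an explicit example in three dimensions. It involves no ties, and it attains the order of Theorem 1 iii).

**Theorem 3.** *Let $N\ge5$, let $a_{k,k-1}=1$ with indices modulo $N$, and let all other weights vanish. Take any $0<\kappa<(\cot(\pi/N)-1)/\sqrt2$, and set*
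$$\Omega=\{(w,u)\in\mathbb C\times\mathbb R:|w|\le u\le1\},\qquad f_k(w,u)=\kappa u+|w|+\langle p_k,w\rangle .$$
*There are $p_1,\dots,p_N$ with $\sum_kp_k=0$, and $\varepsilon>0$, such that every $\varepsilon$-slow gain admits a solution with $V(t)\to\kappa$. Along this solution, each $f_k$ is differentiable at $x_k(t)$, and each linear subproblem has a unique minimizer. In this instance, $J=D=2$.*

**Proof.** Put
$$\omega=e^{2\pi\mathrm i/N},\qquad m=\cot(\pi/N)-1>0,\qquad\sigma=1-\cos(2\pi/N).$$
The vector $(\omega^k)_k$ is an eigenvector of $L$, with eigenvalue
$$\lambda=1-\omega^{-1}=\sigma(1+\mathrm i(1+m)).$$

Consider (7) with $P=Q=\lambda$, $b=c=1$ and $\nu=-\sigma m$. Since $\mathrm i\nu+\lambda=\sigma(1+\mathrm i)$, we have
$$H_1(\mathrm i\nu)H_2(\mathrm i\nu)=-\frac{m}{2\sigma}<0,\qquad|\zeta^0|=\frac m{\sqrt2}>\kappa .$$
A direct computation gives
$$\hat H_1(\sigma s)=\frac{s+2}{s^2+2s+2},\qquad\hat H_2(\sigma s)=\frac{s+2-s^2/m}{s^2+2s+2}.$$
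The numerator of $1-\hat H_1(\sigma s)\hat H_2(\sigma s)$ is
$$s\big[s^3+(4+1/m)s^2+(7+2/m)s+4\big].$$
The cubic is Hurwitz, because its coefficients are positive and $(4+1/m)(7+2/m)>4$. So Lemma 2 applies.

Set $p_k=\omega^k\eta^0$. We seek a solution with $w_k=\beta\omega^k\alpha$, in which the $w$-component of $y_k$ is $\omega^k\eta-p_k$. Then $z_k=(\omega^k\zeta,\kappa)$, where $\zeta=\eta+\operatorname{sgn}\alpha$. While $\alpha\ne0$ and $|\zeta|>\kappa$, the unique minimizer of the linear subproblem is $v_k=(-\omega^k\operatorname{sgn}\zeta,1)$. Algorithm 1 then reduces to
$$\dot\alpha=-\lambda\alpha-\operatorname{sgn}\zeta-(\beta+\dot\beta/\beta)\alpha,\qquad\dot\eta=-\lambda\zeta,$$
together with $\dot u_k=-(Lu)_k+\beta(1-u_k)$.

Start from $(\alpha^0,\eta^0)$ and $u_k=1/2$. This has $y(0)=0$ and is feasible for small $\varepsilon$. Since $|\beta+\dot\beta/\beta|\le2\varepsilon$, Lemma 2 keeps $(\alpha,\eta)$ near $\Gamma$ for all time when $\varepsilon$ is small. In particular, $\alpha\ne0$ and $|\zeta|>\kappa$ persist. Hence $x_k\to(0,1)$, while $F=\kappa u+|w|$ has minimum $0$. $\square$

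**Corollary 1.** *For $\ell\ge2$, let $\mathcal E_\ell$ be the supremum of $\limsup_{t\to\infty}V(t)/(JD)$. The supremum is over instances satisfying Assumption 1 with $N\ge2$, $JD>0$ and cycle length at most $\ell$, over slowly varying gains, and over solutions. There is an absolute constant $c_0>0$ such that*
$$c_0\,\ell\le\mathcal E_\ell\le1+\ell/2 .$$

**Proof.** The upper bound follows from Theorem 1 iii) and $\sin(\pi/\ell)\ge2/\ell$. For $\ell\ge5$, Theorem 3 gives
$$\mathcal E_\ell\ge\frac{\cot(\pi/\ell)-1}{4\sqrt2},$$
which is positive and asymptotic to $\ell/(4\sqrt2\,\pi)$. For $\ell\le4$, apply Theorem 2 to two agents. $\square$

## V. Discussions

The Lipschitz condition in [2] can be dropped for convergence in value, but differentiability cannot. Among strongly connected weight-balanced digraphs, the one-agent graph is the only one on which Algorithm 1 solves every convex problem for every admissible gain and initial state. For slowly varying gains, the worst-case error caused by a kink grows with the length of the directed cycles, and stronger links do not reduce it.

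Some questions remain. Our counterexamples do not cover abruptly changing or state-dependent gains. The dimension in Theorem 2 grows with $N$, and we do not know whether a fixed dimension suffices for all digraphs. Theorem 3 provides one initial state for each gain, rather than an open set. Finally, Corollary 1 is a worst-case statement over a class of digraphs, and the exact error constant of an individual digraph is unknown.

## Appendix

### Proof of Lemma 1

Put $\Phi(t,s)=e^{-\int_s^t\beta}e^{-L(t-s)}$. Every solution satisfies
$$x(t)=\Phi(t,0)x(0)+\int_0^t\Phi(t,s)\beta(s)v(s)\,ds .$$
Since $e^{-Lt}$ is stochastic, each $x_k(t)$ is an average of points of $\Omega$. So $x_k\in\Omega$, and $g$ is bounded. Weight balance gives $\bar y=0$. By (2), $y$ is bounded and $x_\perp\to0$. Hence $\dot x\to0$.

For existence, mollify $f_k$ to obtain smooth convex functions $f_k^m$. They converge locally uniformly to $f_k$, and their gradients are uniformly bounded on $\Omega$. Replace the linear subproblem by
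$$v_k^m=\arg\min_{v\in\Omega}\big\{\langle z_k^m,v\rangle+|v|^2/(2m)\big\}.$$
The resulting differential equation is locally Lipschitz in the state, and its solutions obey the bounds above, uniformly in $m$.

Along a subsequence, on each interval $[0,T]$, the states $(x^m,y^m)$ converge uniformly, and $(g^m,v^m)$ converge weakly in $L^2$. The linear equations, the constraint $v_k\in\Omega$, and the integrated subgradient inequalities pass to the limit. In particular, $g_k\in\partial f_k(x_k)$ almost everywhere.

It remains to check that $v_k$ solves its subproblem. By (3),
$$\int_0^T\beta\langle g_k^m,v_k^m\rangle=f_k^m(x_k^m(T))-f_k^m(x_k(0))+\int_0^T\langle g_k^m,(Lx^m)_k+\beta x_k^m\rangle .$$
The right side converges to the same expression for the limit. By (3) again, that expression equals $\int_0^T\beta\langle g_k,v_k\rangle$. As $y^m\to y$ uniformly, every measurable $p:[0,T]\to\Omega$ satisfies
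$$\int_0^T\beta\langle z_k,v_k\rangle=\lim_m\int_0^T\beta\langle z_k^m,v_k^m\rangle\le\int_0^T\beta\langle z_k,p\rangle .$$
Thus $v_k$ minimizes $\langle z_k,\cdot\rangle$ over $\Omega$ almost everywhere. $\square$

### Proof of Lemma 2

The vector field is smooth near $\Gamma$. In the frame rotating with frequency $\nu$, the orbit is a circle of equilibria. Write
$$-\operatorname{sgn}(b^*\zeta)=e^{\mathrm i(\nu t+\varphi)},\qquad\operatorname{sgn}(c^*\alpha)=e^{\mathrm i(\nu t+\vartheta)}\operatorname{sgn}H_1(\mathrm i\nu).$$
To first order, the perturbation $\tilde\alpha$ of $\alpha^0$ satisfies
$$\dot{\tilde\alpha}=-(\mathrm i\nu I+P)\tilde\alpha+\mathrm ib\varphi,\qquad\vartheta=\operatorname{Im}\big(c^*\tilde\alpha/H_1(\mathrm i\nu)\big).$$
This is a stable real system from $\varphi$ to $\vartheta$, with strictly proper transfer function $\hat H_1$. In the same way, the equation for $\eta$ gives a stable real system from $\vartheta$ to $\varphi$, with transfer function $\hat H_2$.

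The characteristic polynomial of their feedback connection is a Hurwitz polynomial times $1-\hat H_1\hat H_2$. Hence $0$ is a simple eigenvalue, and all other eigenvalues have negative real parts. So $\Gamma$ has the simple Floquet multiplier $1$, with all other multipliers inside the unit circle. By the orbital stability theorem [18, Ch. 13], nearby exact solutions satisfy $\operatorname{dist}(t)\le Ce^{-\lambda t}\operatorname{dist}(0)$ for some $C,\lambda>0$, where the distance is to $\Gamma$.

Choose $T$ with $Ce^{-\lambda T}\le1/2$. Consider a perturbed curve that starts within a small distance $\rho_1$ of $\Gamma$. By Gronwall's inequality, it stays within $C\rho_1+C'\rho'$ for time $T$, and it ends within $\rho_1/2+C'\rho'$. Choose $\rho_1$, and then $\rho'\le\rho_1$, so that these bounds are at most $\rho$ and $\rho_1$, respectively. Iteration completes the proof. $\square$

### Proof of Lemma 3

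Let $c=(c_1,c_2)^{\rm T}$ solve
$$c_1+\frac{\sigma c_2}{\sigma-2\mathrm i}=1,\qquad\frac{\sigma c_1}{\sigma+2\mathrm i}+c_2=2\mathrm i .$$
These equations say that $H_1(\mathrm i)=1/\sigma$ and $H_2(\mathrm i)=-2/\sigma$, so the product is negative. As $\sigma\to0$, we have $c\to(1,2\mathrm i)^{\rm T}$.

Put $R_0(s)=\sigma/(s+\sigma)$ and $R_\pm(s)=R_0(s\pm2\mathrm i)$. Then
$$\frac{H_1(\mathrm i+s)}{H_1(\mathrm i)}=c_1^*R_0+c_2^*R_+,\qquad\frac{H_2(\mathrm i+s)}{H_2(\mathrm i)}=-\frac{s+\mathrm i}2(c_2R_0+c_1R_+).$$
On $\operatorname{Re}s\ge-\sigma/2$, the three functions $R_0,R_+,R_-$ are bounded by $2$, and the product of any two different ones is $O(\sigma)$. Also,
$$(s+\mathrm i)R_0=\mathrm iR_0+O(\sigma),\qquad(s+\mathrm i)R_+=-\mathrm iR_++O(\sigma).$$
Therefore, uniformly on this half-plane as $\sigma\to0$,
$$\hat H_1=R_0-\mathrm iR_++\mathrm iR_-+o(1),\qquad\hat H_2=R_0+\tfrac{\mathrm i}4R_+-\tfrac{\mathrm i}4R_-+o(1),$$
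and
$$\hat H_1\hat H_2=R_0^2+\tfrac14R_+^2+\tfrac14R_-^2+o(1).$$

If $\operatorname{Re}s\ge0$ and $|s|\ge\sigma$, then $|R_0|^2\le1/2$ and $|R_+|^2+|R_-|^2\le1+o(1)$. Hence $|\hat H_1\hat H_2|\le3/4+o(1)<1$ there.

For $s=\sigma p$ with $\operatorname{Re}p\ge-1/2$ and $|p|\le2$, the function $1-\hat H_1\hat H_2$ converges uniformly to $p(p+2)/(1+p)^2$. By Rouché's theorem, it has exactly one zero in this region, counted with multiplicity. That zero is $0$, because $\hat H_j(0)=1$. The hypotheses of Lemma 2 thus hold for small $\sigma$, which we now fix.

Let $q_\theta=(\mathrm iI-\theta\Lambda)\alpha^0$. Since $q_{-1}=b$, we have $(\zeta^0)^*q_{-1}=-2/\sigma$. Taking adjoints in $(\mathrm iI+\Lambda^*)\zeta^0=\mathrm ic$ gives
$$(\zeta^0)^*q_1=\mathrm ic^*\alpha^0=\mathrm i/\sigma .$$
As $q_\theta$ is affine in $\theta$, for $\theta\in[0,1]$ we obtain
$$|(\zeta^0)^*q_\theta|\le\frac{1-\theta}2\cdot\frac2\sigma+\frac{1+\theta}2\cdot\frac1\sigma\le\frac3{2\sigma}<|b^*\zeta^0| .$$

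Choose $r>0$ such that $|(\zeta^0)^*q|<|b^*\zeta^0|$ on the closed $2r$-neighborhood $\mathcal Q$ of $\{e^{\mathrm i\varphi}q_\theta:\varphi\in\mathbb R,\ \theta\in[0,1]\}$. Let $K^0$ be the convex hull of $\mathcal Q$ and the circle $\{e^{\mathrm i\varphi}b\}$. Since $\mathcal Q=-\mathcal Q$, property a) holds.

By continuity and rotation invariance,
$$\max_{q\in\mathcal Q}|\zeta^*q|<|b^*\zeta|$$
on a compact neighborhood $Z$ of $\{e^{\mathrm i\varphi}\zeta^0\}$. For such $\zeta$, the minimum of $\langle\zeta,\cdot\rangle$ over $K^0$ is attained only at $-b\operatorname{sgn}(b^*\zeta)$. This proves b). $\square$
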